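# Improved Complexity of a Simple Variant of the Mizuno-Todd-Ye Algorithm, and a Conjugate Gradient Variant with a Matrix-Only Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two variants of the Mizuno-Todd-Ye predictor-corrector algorithm for strictly feasible linear programs with $m$ equations and $n$ variables, started near the central path. Let $k=\min\{m,n-m\}$. For the variant of Kitahara and Tsuchiya with a bounded dual feasible region, we lower the dependence of the iteration count on their condition number $\zeta_{(A,c)}$ from $n^2\log\zeta_{(A,c)}$ to $(n+k^2)\log\log\zeta_{(A,c)}$, and we improve the remaining term as well. For $m=2$ we prove a matching lower bound as $\zeta_{(A,c)}\to\infty$. This answers in the negative their question whether the complexity depends only on the matrix. We then show that their two predictor directions are the first and last iterates of one conjugate gradient process. Stopping this process at a fixed radius gives a variant that needs no boundedness assumption and finds an exact optimum in $O(\sqrt{nk(n+k^2)}\,\log(\bar\chi_A^*+n))$ iterations.

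**Keywords:** Linear programming, Interior point method, Conjugate gradient method, Iteration complexity, Condition number.

**AMS Mathematical Subject Classification:** 90C05, 90C51

## 1 Introduction

This paper concerns simple path-following algorithms that solve exactly the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0 \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0, \tag{2}$$

where $A\in\Re^{m\times n}$. We put $k=\min\{m,n-m\}$ throughout.

Complexity bounds depending only on $A$ go back to Tardos [16]. Vavasis and Ye [17] obtained one for an interior-point method, namely $O(n^{3.5}\log(\bar\chi_A+n))$ iterations with layered least squares steps. Lan, Monteiro and Tsuchiya [8] replaced $\bar\chi_A$ by its scaling-invariant version $\bar\chi_A^*$ using trust region steps. Dadush, Huiberts, Natura and Végh [2] reached $O(n^{2.5}\log n\,\log(\bar\chi^*_A+n))$. Allamigeon et al. [1] bounded the iterations of a subspace layered method by the straight line complexity of the central path. Dadush, Ma, Natura and Végh [3] showed that the trust region method is optimal up to a constant factor in the 2-norm neighborhood, and gave a strongly polynomial routine for its step. The best explicit path-following bounds in terms of $n$ and $\bar\chi_A^*$ that we know from this literature are of order $n^{2.5}\log(\bar\chi_A^*+n)$, up to a factor $\log n$. Strongly polynomial algorithms for general linear programs, of a different kind and of very high degree, were announced in 2026; see [9] and the work of OpenAI discussed there.

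These interior-point methods need a layering of the variables, spectral information, or a search for a multiplier. Kitahara and Tsuchiya [7] proposed a much simpler one. It is the Mizuno-Todd-Ye (MTY) algorithm [10] with one more candidate for the predictor, the finite termination direction. For a bounded dual feasible region, their main theorem gives the iteration bound

$$O\big(n^{3.5}\log(\bar\chi^*_A+n)+n^2\log\zeta_{(A,c)}\big), \tag{3}$$

where $\zeta_{(A,c)}$ depends on $A$ and $c$ only. They asked whether this algorithm, or its three-layer extension, has a bound depending only on $A$.

We first improve (3) for the same algorithm under the same assumptions. The factor $n^{3.5}$ becomes $\sqrt{nk(n+k^2)}=O(n^2)$, and the dependence on $\zeta_{(A,c)}$ becomes doubly logarithmic. Next we show that the doubly logarithmic term is really present, for both algorithms of [7]. The answer to their question is therefore negative.

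Finally we remove this term, and the boundedness assumption, by a small change in the predictor. The new predictor is a truncated conjugate gradient iterate, computed from the same matrix factorization as the ordinary one. The resulting algorithm stops after $O(\sqrt{nk(n+k^2)}\log(\bar\chi_A^*+n))$ iterations. This is $O(n^2\log(\bar\chi_A^*+n))$ in general and $O(n\log(\bar\chi^*_A+n))$ for fixed $k$.

Several ingredients come from earlier work. Counting iterations by an integral along the central path is due to Sonnevend, Stoer and Zhao [14]; see also [12]. The division of the path into few curved parts and long straight parts is from [17], and its description by polarization of the variables is from [1]. Monteiro and Tsuchiya [11] used quadratic convergence to obtain a term $n^2\log\log(\mu_0/\eta)$ for the plain MTY algorithm. Our new step approximates the trust region step of [8] by the truncation of Steihaug [15], and its analysis rests on Nemirovskii's theory [13, 5, 6].

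Section 2 describes the algorithms and states the results. Section 3 bounds the parts of the central path that are not nearly straight. Section 4 proves the main theorems, and Section 5 concludes. The appendix proves a lemma on conjugate gradients.

## 2 Linear programming and MTY predictor-corrector algorithms

Products, quotients, roots and logarithms of vectors are taken componentwise, and $\|\cdot\|$ is the 2-norm. The vector of ones is $\mathbf 1$. For an index set $I$, the vector $g_I$ is $g$ with its entries outside $I$ replaced by zero. Arithmetic is exact, including square roots and step lengths.

### 2.1 Assumptions, the central path and its neighborhood

We always assume the following.

**A.1** $A$ has rank $m$, and $1\le m<n$.

**A.2** Both (1) and (2) have strictly feasible points.

For the algorithm of [7] we also assume, as is done there:

**A.3** The feasible region of (2) is bounded.

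Under A.2 and A.3 we have $c\notin\operatorname{Im}A^T$, since otherwise every positive multiple of a feasible slack $s>0$ would be feasible.

We usually omit $y$. For a strictly feasible pair $w=(x,s)$, let

$$\mu(w)=x^Ts/n,\qquad \phi(w)=\|xs/\mu(w)-\mathbf 1\|,\qquad \mathcal N(\beta)=\{w:\phi(w)\le\beta\}.$$

We call $\mu(w)$ the gap. For each vector $\omega>0$ there is a unique strictly feasible pair with $xs=\omega$, and it depends smoothly on $\omega$. The central point with $xs=e^t\mathbf 1$ is written $\hat w(t)=(\hat x(t),\hat s(t))$.

A number $\beta\in(0,1/4]$ is fixed. Constants in $O(\cdot)$ depend only on $\beta$, except in Section 4.4.

### 2.2 Condition numbers

With $D$ ranging over the positive diagonal matrices, define

$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*=\inf_D\bar\chi_{AD}.$$

We abbreviate $\chi=\bar\chi_A$. The next facts are known; see [4] and [2, Section 2].

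**Proposition 2.1**

*(a) We have $1\le\chi<\infty$. If the rows of $A'$ form a basis of $\ker A$, then $\bar\chi_{A'}=\chi$.*

*(b) Let $V$ be $\ker A$ or $\operatorname{Im}A^T$. For every $g\in V$ and every $I$, there is $g'\in V$ with $g'_I=g_I$ and $\|g'\|\le\chi\|g_I\|$.*

Suppose $c\notin\operatorname{Im}A^T$. Let $s_{\min}$ be the least positive value of $\min_y\|(c-A^Ty)_I\|$ over all $I$. The condition number of [7] is

$$\zeta=\zeta_{(A,c)}=\|c\|/s_{\min}\ge1.$$

Put $s_{\max}=2\chi\|c\|$. Every vertex $s$ of (2) satisfies

$$s_i\in\{0\}\cup[s_{\min},s_{\max}]\quad\text{for all }i. \tag{4}$$

To see this, let $I$ be a basis with $s_I=0$. Proposition 2.1(b) gives $\|c-s\|\le\chi\|c\|$. If $s_i>0$, the least squares residual for $I\cup\{i\}$ is positive and at most $s_i$.

### 2.3 Search directions and their properties

Let $w\in\mathcal N(1/4)$ have gap $\mu$. Put $\delta=\sqrt{s/x}$ and $v=\sqrt{xs/\mu}$. Then

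$$3/4\le v_i^2\le5/4,\qquad \delta_i=\sqrt\mu\,v_i/x_i=s_i/(\sqrt\mu\,v_i).$$

In particular $v_i<1.12$ and $v_i/v_j<1.3$.

Let $P$ be the orthogonal projection onto $W=\{\delta g:Ag=0\}$, and let $Q=I-P$. With $D=\operatorname{diag}(\delta)$ we have $DQD^{-1}=A^T(AD^{-2}A^T)^{-1}AD^{-2}$, whose norm is at most $\chi$. Since $Q$ is symmetric,

$$|P_{ij}|,\ |Q_{ij}|\le\chi\min\{\delta_i/\delta_j,\ \delta_j/\delta_i\}. \tag{5}$$

For $z\in\Re^n$ define the direction $\Delta w(z)=(\Delta x,\Delta s)$ by

$$p=P(z-v),\qquad q=Q(z-v),\qquad \Delta x=xp/v,\qquad \Delta s=sq/v.$$

It solves the Newton system $s\Delta x+x\Delta s=-xs+\mu vz$. Every element of $\ker A\times\operatorname{Im}A^T$ arises from exactly one $z$.

The *predictor step* along $\Delta w$ has length $\sup\{\alpha\in[0,1]:w+\alpha\Delta w\in\mathcal N(2\beta)\}$. The gap is an affine function of $\alpha$. The step ends in $\mathcal N(2\beta)$ or at an optimal pair.

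The choice $z=0$ gives the *affine scaling (AS) direction*, with $p^a=-Pv$ and $q^a=-Qv$. The *corrector step* is the full Newton step with right-hand side $\mu\mathbf 1-xs$. The following is standard [10, 18].

**Proposition 2.2**

*(a) Let $w\in\mathcal N(\beta)$. Along the AS direction the gap is $(1-\alpha)\mu$, and $x(\alpha)s(\alpha)/\mu=(1-\alpha)v^2+\alpha^2p^aq^a$. The step length is at least any $\alpha\in[0,1]$ with $\alpha^2\|p^aq^a\|\le\beta(1-\alpha)$.*

*(b) A corrector step from a point with $\phi\le1/2$ keeps strict feasibility and the gap. The new proximity is at most $\phi^2/(\sqrt8(1-\phi))$.*

For a partition $(B,N)$ of the indices, define the residual

$$r(z)=(v+p)_N+(v+q)_B=r(0)+Kz,\qquad Kz=(Pz)_N+(Qz)_B.$$

Since $p+q=z-v$, we have

$$z=r(z)+p_B+q_N. \tag{6}$$

Write $\varepsilon_{B,N}(w)=\|r(0)\|=\|p^a_B+q^a_N\|$. The *AS bipartition* is given by $B=\{i:|p_i^a|\le|q^a_i|\}$. It minimizes $\varepsilon_{B,N}(w)$, and the minimum is

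$$\varepsilon(w)=\Big(\sum_i\min\{|p_i^a|,|q_i^a|\}^2\Big)^{1/2}.$$

From $p^a+q^a=-v$ we obtain

$$\|p^aq^a\|\le\varepsilon(w)(2+\varepsilon(w)), \tag{7}$$

$$\varepsilon_{B,N}(w)<0.4\ \Longrightarrow\ (B,N)\text{ is the AS bipartition.} \tag{8}$$

### 2.4 The two algorithms

In this subsection $(B,N)$ is the AS bipartition. The *finite termination (FT) direction* of [7] is defined in two stages. First $p\in W$ and $q\in W^\perp$ minimize $\|(v+p)_N\|$ and $\|(v+q)_B\|$. Among the minimizers, they then minimize $\|(v+p)_B\|$ and $\|(v+q)_N\|$.

**Algorithm KT** [7]. Start from $w\in\mathcal N(\beta)$ and repeat:

1. Compute the AS and FT directions. Stop if the full FT step gives an optimal pair.
2. Take the predictor step along the one of these directions that gives the smaller gap. Stop if the gap is zero.
3. Take one corrector step.

The three-layer extension in [7] has a third candidate direction. It is used only when the indices, sorted by increasing $\delta_i$, form exactly three blocks lying in $B$, $N$, $B$ in this order.

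**Lemma 2.1** *The FT direction is $\Delta w(z^f)$, where $z^f=-K^+r(0)$ is the minimizer of $\|r(z)\|$ of least norm.*

**Proof.** The vectors $p$ and $q$ vary independently, so the first stage minimizes $\|r(z)\|$. The residual is the same for all minimizers. Hence the second stage minimizes $\|v+p\|^2+\|v+q\|^2$, which equals $\|v\|^2+\|z\|^2$. ■

Apply the conjugate gradient (CG) method to $\min\|r(z)\|$. That is, put $z_0=0$, $g_j=-K^Tr(z_j)$, $d_0=g_0$, and while $g_j\ne0$ set

$$z_{j+1}=z_j+\frac{\|g_j\|^2}{\|Kd_j\|^2}\,d_j,\qquad d_{j+1}=g_{j+1}+\frac{\|g_{j+1}\|^2}{\|g_j\|^2}\,d_j .$$

The polygonal path through $z_0,z_1,\dots$ starts at the AS direction and, by Lemma 2.1, ends at the FT direction. Let $\gamma=\beta/8$. Define $z^{cg}$ as the first point of this path with norm $\gamma$, or as its end point if there is no such point.

**Algorithm CG.** Start from $w\in\mathcal N(\beta)$ and repeat:

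1. Take corrector steps until $\phi(w)\le\beta/400$.
2. Compute the AS direction and $\Delta w(z^{cg})$.
3. Take the predictor step along the one of these directions that gives the smaller gap. Stop if the gap is zero.

By Proposition 2.2(b), step 1 needs at most three corrector steps, and one suffices if $\beta\le1/600$.

The matrix $KK^T$ is block diagonal, and its blocks are the principal submatrices $P_{NN}$ and $Q_{BB}$. Since $P$ and $Q$ have ranks $n-m$ and $m$, at most $2k$ of its eigenvalues differ from $0$ and $1$. So CG ends within $2k+1$ steps. Each step applies $Q$ twice, at cost $O(mn)$, using the factorization already computed for the AS direction. An iteration therefore takes $O(m^2n)$ operations, as does a dense MTY iteration.

The next lemma is a form of Nemirovskii's regularization estimate. Its proof is in the appendix.

**Lemma 2.2** *If $\|\bar z\|\le\gamma/4$, then $\|r(z^{cg})\|\le2\|r(\bar z)\|$.*

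### 2.5 New results

Put

$$F=\sqrt{nk(n+k^2)},\qquad L^*=\log(\bar\chi_A^*+n),\qquad L_c=\log(\bar\chi_A+\zeta+n).$$

Note that $n+k^2\le\sqrt2F\le2nk$.

**Theorem 2.1** *Under A.1–A.3, Algorithm KT started at any point of $\mathcal N(\beta)$ finds an optimal pair in*

$$O\big(\min\{\sqrt{mn}\,L_c,\ \ F L^*+(n+k^2)\log L_c\}\big)$$

*iterations.*

**Theorem 2.2** *For every $n\ge6$ there are a totally unimodular $A\in\Re^{2\times n}$, a vector $b$, and a sequence of vectors $c$ satisfying A.1–A.3, with $\zeta\to\infty$, for which the following holds. From suitable central starting points, both Algorithm KT and its three-layer extension take at least*

$$(n-5)\log_2\log\zeta-C$$

*iterations, where $C$ depends only on $n$ and $\beta$.*

**Theorem 2.3** *Under A.1 and A.2, Algorithm CG started at any point of $\mathcal N(\beta)$ finds an optimal pair in $O(FL^*)$ iterations. If $c\notin\operatorname{Im}A^T$, the number of iterations is also $O(\sqrt{mn}\,L_c)$.*

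Both algorithms keep the AS step as a candidate. Hence they also retain the classical bound $O(\sqrt n\log(\mu_0/\eta))$ for reducing the gap from $\mu_0$ to $\eta$.

Both are invariant under column scaling, so $L_c$ may be evaluated in any scaling. The estimates behind (3) in [7, Section 4] likewise use $\bar\chi$ and $\zeta$ in one common scaling. In that reading, each of the two bounds in Theorem 2.1 improves (3).

## 3 Bounds on the curved parts of the central path

Let $\hat\varepsilon(t)=\varepsilon(\hat w(t))$. The aim of this section is to bound

$$\Lambda=\int_{-\infty}^{\infty}\hat\varepsilon(t)\,dt.$$

Fix optimal vertices $x^*$ and $s^*$, and put

$$\mathcal X=\{\log x_j^*:x_j^*>0\},\qquad \mathcal S=\{\log s^*_j:s_j^*>0\},\qquad \Gamma=3n^3\chi.$$

Then $|\mathcal X|\le m$ and $|\mathcal S|\le n-m$. The distance to the empty set is $\infty$.

Two symmetries will be used. Column scaling preserves the gap, $\phi$ and $\varepsilon$. So does exchanging the roles of $x$ and $s$, which replaces $m$ by $n-m$ and keeps $\chi$ by Proposition 2.1(a).

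Any two feasible pairs satisfy $(x-x')^T(s-s')=0$. For $w,w'\in\mathcal N(1/4)$ with $\mu(w')\le\mu(w)=\mu$, this gives

$$x^{*T}s+x^Ts^*=n\mu,\qquad x^*\le\tfrac{4n}3x,\quad s^*\le\tfrac{4n}3s,\qquad x'\le3nx,\quad s'\le3ns. \tag{9}$$

Since $x-x^*\in\ker A$ and $s-s^*\in\operatorname{Im}A^T$, we also have

$$q^a=-Q(vx^*/x),\qquad p^a=-P(vs^*/s). \tag{10}$$

**Lemma 3.1** *For $w\in\mathcal N(1/4)$ and every $i$,*

$$|q_i^a|\le\Gamma e^{-\operatorname{dist}(\log x_i,\mathcal X)},\qquad |p_i^a|\le\Gamma e^{-\operatorname{dist}(\log s_i,\mathcal S)}.$$

**Proof.** Let $x_j^*>0$. By (5) and (9),

$$|Q_{ij}|\,v_j\frac{x_j^*}{x_j}\le1.46\,\chi\min\Big\{\frac{x_j^*}{x_i},\ \Big(\frac{x_j^*}{x_j}\Big)^2\frac{x_i}{x_j^*}\Big\}\le3n^2\chi\,e^{-|\log x_i-\log x_j^*|}.$$

Sum over $j$ and use (10). The second inequality is symmetric. ■

### 3.1 Bound on the square integral

On the central path let $u=\frac{d}{dt}\log\hat x$ and $\bar u=\frac{d}{dt}\log\hat s$. Then $u+\bar u=\mathbf 1$, $u\in W$ and $\bar u\in W^\perp$. Therefore $u=-p^a$, $\bar u=-q^a$ and

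$$\hat\varepsilon(t)=\operatorname{dist}(u,\{0,1\}^n).$$

The second derivatives of $\hat x$ and $\hat s$ give $\dot u+u^2\in W$ and $-\dot u+\bar u^2\in W^\perp$. Subtracting $u$ and $\bar u$ respectively shows that $\dot u-u\bar u\in W$ and $\dot u+u\bar u\in W^\perp$. Hence $\|\dot u\|=\|u\bar u\|$. It follows that $\hat\varepsilon$ is locally Lipschitz, and almost everywhere

$$|d\hat\varepsilon/dt|\le\hat\varepsilon(1+\hat\varepsilon). \tag{11}$$

**Lemma 3.2** *We have $\int\hat\varepsilon^2dt=O(nk\log\Gamma)$. If $c\notin\operatorname{Im}A^T$, then also $\int\hat\varepsilon^2dt=O(nL_c)$.*

**Proof.** Let $\psi(\xi)=\min\{1,\,2\Gamma e^{-\operatorname{dist}(\xi,\mathcal X)}\}$ and $\psi_i=\psi(\log\hat x_i)$. We claim that

$$u_i(\psi_i-\bar u_i)\ge\min\{u_i^2,\bar u_i^2\}.$$

If $\psi_i=1$, the left side is $u_i^2$. If $\psi_i<1$, Lemma 3.1 gives $|\bar u_i|\le\psi_i/2<1/2$. Then both $u_i$ and $\psi_i-\bar u_i$ are at least $|\bar u_i|$. This proves the claim.

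Summing over $i$ and using $u^T\bar u=0$, we get

$$\hat\varepsilon^2\le\sum_i\psi(\log\hat x_i)\,\frac d{dt}\log\hat x_i .$$

Each term is the derivative of $\int_{-\infty}^{\log\hat x_i}\psi$. Thus

$$\int\hat\varepsilon^2dt\le n\int\psi\le2n|\mathcal X|(1+\log2\Gamma).$$

The same argument applies with $\mathcal S$ in place of $\mathcal X$, which proves the first bound.

By (4), $\mathcal S$ lies in an interval of length $\log(2\chi\zeta)$. The function $\psi$ built from $\mathcal S$ therefore has integral at most $\log(2\chi\zeta)+2(1+\log2\Gamma)$. This proves the second bound. ■

### 3.2 Bound on the length

The next lemma applies to the whole neighborhood and to every level of $\varepsilon$. Both features are needed for Theorem 2.1.

**Lemma 3.3** *Let $\Theta\ge\Gamma$. The set*

$$\{\log\mu(w):\ w\in\mathcal N(1/4),\ \varepsilon(w)\ge1/\Theta\}$$

*can be covered by $n+k^2$ intervals of length $H=19\log\Theta$.*

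**Proof.** By symmetry we may assume $k=m$. Let $a_1,\dots,a_n$ be the columns of $A$. With $w'$ ranging over $\mathcal N(1/4)$, define for $s_l^*>0$ and $x_j^*>0$

$$\sigma_l=\sup\{\log\mu(w'):s'_l\le\Theta^2s_l^*\},$$

$$Z_j(t)=\{h:\ x'_h\ge\Theta^{10}x_j^*\text{ for some }w'\text{ with }\log\mu(w')\le t\}.$$

The rank $\rho_j(t)$ of $\{a_h:h\in Z_j(t)\}$ is nondecreasing in $t$, so it has at most $m$ jump points. Call these jump points and the finite $\sigma_l$ *critical*. There are at most $n+m^2$ critical points. Let $\varepsilon(w)\ge1/\Theta$ and $t=\log\mu(w)$. It suffices to show that $[t,t+H]$ contains a critical point.

Choose $i$ with $|p_i^a|,|q_i^a|\ge1/(\sqrt n\,\Theta)$. By Lemma 3.1 there is $j$ with $x_i/x_j^*\in[\Theta^{-3},\Theta^3]$. By (10) there is $l$ with

$$|P_{il}|\,s_l^*/s_l\ge1/(2n^{3/2}\Theta).$$

Since $|P_{il}|\le1$, we get $s_l\le\Theta^2s_l^*$. By (9) we get $|P_{il}|\ge\Theta^{-2}$, and then (5) gives $x_l/x_i\in[\Theta^{-3},\Theta^3]$. Thus

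$$t\le\sigma_l,\qquad \Theta^{-6}\le x_l/x_j^*\le\Theta^6,\qquad \|Q\mathbf 1_{\{l\}}\|\ge\Theta^{-2}. \tag{12}$$

The last inequality follows from $|Q_{il}|=|P_{il}|$ if $l\neq i$, and from $|q_i^a|\le\sqrt n\,\|Q\mathbf 1_{\{i\}}\|$ if $l=i$.

If $\sigma_l\le t+H$, we are done. Otherwise the definition of $\sigma_l$ and (9) give

$$\hat s_l(t+H)\le3n\Theta^2s_l^*\le4n^2\Theta^2s_l .$$

Since $e^t\ge\frac45x_ls_l$, it follows that

$$\hat x_l(t+H)\ge\frac{e^Hx_l}{5n^2\Theta^2}\ge e^H\Theta^{-9}x_j^*=\Theta^{10}x_j^*.$$

Hence $l\in Z_j(t+H)$.

On the other hand, (9) and (12) give $x_h\ge\Theta^9x_j^*\ge\Theta^3x_l$ for every $h\in Z_j(t)$. In particular $l\notin Z_j(t)$. Suppose that $a_l$ lies in the span of these columns $a_h$. Proposition 2.1(b) then gives $g\in\ker A$, supported on $Z_j(t)\cup\{l\}$, with $g_l=1$ and $\|g\|\le\chi$. We have

$$\delta g/\delta_l=\mathbf 1_{\{l\}}+f\in W,\qquad \|f\|\le1.3\,\chi\Theta^{-3}<\Theta^{-2}.$$

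Thus $\|Q\mathbf 1_{\{l\}}\|=\|Qf\|<\Theta^{-2}$, contrary to (12). Therefore $\rho_j(t+H)>\rho_j(t)$, and $[t,t+H]$ contains a jump point. ■

**Theorem 3.1** *Under A.1 and A.2, $\Lambda=O(FL^*)$. If $c\notin\operatorname{Im}A^T$, then also $\Lambda=O(\sqrt{mn}\,L_c)$.*

**Proof.** Suppose that $\{t:\hat\varepsilon(t)\ge1/\Theta\}$ has measure at most $M\log\Theta$ for all $\Theta\ge\Theta_0\geq 3$. Apply the Cauchy-Schwarz inequality on this set for $\Theta=\Theta_0$, and integrate over level sets elsewhere. This gives

$$\Lambda\le\Big(M\log\Theta_0\int\hat\varepsilon^2dt\Big)^{1/2}+M\int_0^{1/\Theta_0}\log\frac1\theta\,d\theta. \tag{13}$$

The last term is $O(M)$.

For the first bound, scale the columns so that $\chi\le2\bar\chi_A^*$. Use Lemma 3.2, and Lemma 3.3 with $\Theta_0=\Gamma$ and $M=19(n+k^2)$.

For the second bound take $\Theta_0=\Gamma\zeta$, and let $\hat\varepsilon(t)\ge1/\Theta$. By Lemma 3.1 there is an $i$ such that $\log\hat x_i$ is within $3\log\Theta$ of $\mathcal X$ and $\log\hat s_i$ is within $3\log\Theta$ of $\mathcal S$. So $t=\log\hat x_i+\log\hat s_i$ is within $6\log\Theta$ of $\mathcal X+\mathcal S$. The set $\mathcal S$ has diameter at most $\log\Theta_0$, so we may take $M=13m$. Now (13) and Lemma 3.2 complete the proof. ■

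## 4 Convergence analysis

### 4.1 Estimates for one step

We first compare a point with the central point of the same gap.

**Lemma 4.1** *Let $\phi=\phi(w)\le1/4$ and $\hat w=\hat w(\log\mu(w))$. Then*

$$\|(\log(\hat x/x),\log(\hat s/s))\|\le4\phi/3,$$

*and $\varepsilon_{B,N}(w)\le2\varepsilon_{B,N}(\hat w)+3\phi$ for every partition $(B,N)$.*

**Proof.** Follow the feasible pairs with $xs=\mu v_\theta^2$, where $v_\theta^2=\mathbf 1+\theta(v^2-\mathbf 1)$ and $0\le\theta\le1$. The vectors $v_\theta\dot x/x$ and $v_\theta\dot s/s$ are orthogonal, and their sum is $(v^2-\mathbf 1)/v_\theta$. Hence $\|(\dot x/x,\dot s/s)\|\le\phi/(1-\phi)$. Integration gives the first claim.

Next, $(Pv)_B-(Qv)_N=Pv-v_N=P(v_B)-Q(v_N)$. Therefore

$$\varepsilon_{B,N}(w)^2=\|Q(v_N)\|^2+\|P(v_B)\|^2=\min_{g\in\ker A}\Big\|\frac{v(x_N-g)}x\Big\|^2+\min_{g\in\operatorname{Im}A^T}\Big\|\frac{v(s_B-g)}s\Big\|^2 .$$

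Insert the minimizers belonging to $\hat w$. By the first claim, $\hat x/x$ and $\hat s/s$ have entries at most $1.4$, and $\|(\hat x/x-\mathbf 1,\hat s/s-\mathbf 1)\|\le1.87\phi$. The triangle inequality gives $\varepsilon_{B,N}(w)\le1.12\,(1.4\,\varepsilon_{B,N}(\hat w)+1.87\phi)$. ■

Below, an *iterate* is a point from which a predictor step is taken, and its *position* is $t=\log\mu$. The next position is denoted by $t^+$.

**Lemma 4.2** *Let $c_0=\sqrt\beta/11$. In either algorithm, every iteration that does not stop satisfies*

$$\int_{t^+}^t(1+\hat\varepsilon)\ge c_0.$$

*Hence a bounded interval $J$ contains at most $1+c_0^{-1}(|J|+\int_J\hat\varepsilon)$ positions.*

**Proof.** By (7) and Proposition 2.2(a), the AS step length is at least $\sqrt\beta/(2+2\varepsilon(w))$. Lemma 4.1 gives $1+\varepsilon(w)\le2(1+\hat\varepsilon(t))$. So

$$t-t^+\ge\frac{\sqrt\beta}{4(1+\hat\varepsilon(t))}.$$

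We may assume $\int_{t^+}^t\hat\varepsilon\le1$. By (11), $\log(1+\hat\varepsilon)$ then varies by at most $1$ on $[t^+,t]$. The integral is therefore at least $\sqrt\beta/(4e)\ge c_0$. ■

**Lemma 4.3** *Let $w\in\mathcal N(\beta)$, let $(B,N)$ be a partition, and let $0\le\lambda\le1/2$. If $\|z\|\le\gamma$ and $\|r(z)\|\le\gamma\lambda$, then the predictor step along $\Delta w(z)$ gives a gap of at most $2\lambda\mu$.*

**Proof.** The case $\lambda=0$ follows by letting $\lambda\downarrow0$, so let $\lambda>0$. Put $d=z-r(z)$. For $0\le\alpha\le1-\lambda$ put $r'=\alpha r(z)/(1-\alpha)$. Then $\|d\|\le1.5\gamma$ and $\|r'\|\le\gamma$.

By (6), for each $i$ the numbers $v_i+\alpha p_i$ and $v_i+\alpha q_i$ are, in some order, $v_i+\alpha d_i$ and $(1-\alpha)(v_i+r_i')$. Both are positive, and

$$\frac{x(\alpha)s(\alpha)}{(1-\alpha)\mu}=(v+\alpha d)(v+r')=v^2+f,\qquad \|f\|\le2.8\gamma+1.5\gamma^2\le\frac{3\beta}8 .$$

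The mean of the entries of $f$ is at most $3/32$ in absolute value. Hence the proximity of this point is at most $(\beta+3\beta/8)/(29/32)<2\beta$.

At $\alpha=1-\lambda$ the gap is at most $\frac{35}{32}\lambda\mu<\mu$. The gap is affine in $\alpha$, so a longer step only lowers it. ■

### 4.2 Bounded case: proof of Theorem 2.1

Assume A.3, and put

$$R=s_{\max}/s_{\min}=2\chi\zeta,\qquad G=300\,n^4\chi R/\beta.$$

For each $j$ with $x_j^*>0$, call the interval

$$[\,\log(x_j^*s_{\min}/G),\ \log(Gx_j^*s_{\max})\,]$$

a *window*. There are at most $m$ windows, each of length $O(L_c)$.

**Lemma 4.4** *At most $m+1$ positions of Algorithm KT lie outside the windows.*

**Proof.** Let the position of $w$ lie outside the windows. Then each index $j$ is either *large*, meaning $x_j^*s_{\min}>G\mu$, or *small*, meaning $x_j^*s_{\max}<\mu/G$. Put

$$\theta=\max_{j\text{ small}}x_j^*s_{\max}/\mu<1/G.$$

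Let $\mathcal F$ be the face of the dual polytope on which all slacks with large index vanish. It contains $s^*$. Let $B$ be the set of indices whose slack vanishes on all of $\mathcal F$, and let $N$ be its complement. We first show that the weights $\delta_i$ on $B$ and on $N$ are far apart.

Write $s$ as a convex combination of vertices. By (4), a vertex $s'\notin\mathcal F$ has $x^{*T}s'>G\mu$. Since $x^{*T}s\le n\mu$, these vertices have total weight at most $n/G$. Thus $s_i\le ns_{\max}/G$ for $i\in B$.

For $l\in N$, choose a vertex $s'\in\mathcal F$ with $s_l'\ge s_{\min}$. Then

$$x^Ts'=x^Ts^*+x^{*T}s'\le2n\mu.$$

Hence $x_l\le2n\mu/s_{\min}$ and $s_l\ge s_{\min}/(3n)$. Consequently

$$\delta_i/\delta_l\le\tau:=4n^2R/G\qquad(i\in B,\ l\in N). \tag{14}$$

Next we bound $r(0)$ for this partition. Let $\xi=vx^*/x$ and $\xi'=vs^*/s$. By (9), both have norm at most $2n$. Also $\xi'_B=0$, and $\|\xi_N\|\le2n\theta$ because all indices in $N$ are small. By (5) and (14), the off-diagonal blocks of $P$ and $Q$ have norm at most $n\chi\tau$. So (10) gives

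$$\|r(0)\|=\|(Q\xi)_N+(P\xi')_B\|\le4n^2\chi\tau+2n\theta\le18n^4\chi R/G\le\gamma/2 .$$

By (8), $(B,N)$ is the AS bipartition.

Now we bound $z^f$. Let $p\in W$ and $q\in W^\perp$ be arbitrary. By Proposition 2.1(b) and (14), there are $p'\in W$ and $q'\in W^\perp$ with

$$p'_N=p_N,\qquad \|p'_B\|\le\chi\tau\|p_N\|,\qquad q'_B=q_B,\qquad \|q'_N\|\le\chi\tau\|q_B\|.$$

Since $K(p+q)=p_N+q_B$ and $\chi\tau\le1$, this shows $\|K^+\|\le\sqrt2$. Thus $\|z^f\|\le\gamma$.

The direction $(x^*-x,s^*-s)$ has residual $\xi_N$, so $\|r(z^f)\|\le2n\theta$. Apply Lemma 4.3 with $\lambda=16n\theta/\beta$. The new gap is at most $32n\theta\mu/\beta\le G\theta\mu$.

If $\theta=0$, the algorithm stops. Otherwise $\log(G\theta\mu)$ is the upper end of a window lying below the current position. So each of the at most $m+1$ components of the complement of the windows contains at most one position. ■

**Proof of Theorem 2.1.** Apply Lemma 4.2 to the components of the union of the windows. Together with Lemma 4.4, this bounds the number of iterations by $O(mL_c+\Lambda)$. By Theorem 3.1 this is $O(\sqrt{mn}\,L_c)$.

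For the second bound, put

$$\Theta_0=\max\{6n^3\bar\chi^*_A,\ 9/\beta^2\},\qquad \Theta_{j+1}=\Theta_j^2.$$

By scaling invariance, Lemma 3.3 holds for every $\Theta_j$. If $\varepsilon(w)<1/\Theta_j$, then (7) and Proposition 2.2(a) show that the gap is multiplied by at most $3/(\beta\Theta_j)\le\Theta_j^{-1/2}$. That is,

$$t-t^+\ge\tfrac12\log\Theta_j . \tag{15}$$

Let $\ell$ be the first index for which $\frac12\log\Theta_\ell$ exceeds the length of a window. Then $\ell=O(1+\log L_c)$. We count the iterates in three groups.

*Iterates with $\varepsilon(w)\ge1/\Theta_0$.* By Lemmas 3.3 and 4.2, their number is $O((n+k^2)L^*+\Lambda)=O(FL^*)$.

*Iterates with $1/\Theta_{j+1}\le\varepsilon(w)<1/\Theta_j$, for a given $j<\ell$.* Their positions lie in $n+k^2$ intervals of length $38\log\Theta_j$. By (15), each interval contains at most $77$ of them.

*Iterates with $\varepsilon(w)<1/\Theta_\ell$.* By (15), each window contains at most one of their positions. By Lemma 4.4, their number is at most $2m+1$.

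The total is $O(FL^*+(n+k^2)\log L_c)$. ■

### 4.3 General case: proof of Theorem 2.3

For Algorithm CG, the constant term in the integrand of Lemma 4.2 can be dropped. Theorem 2.3 follows at once from the next lemma and Theorem 3.1.

**Lemma 4.5** *There is $c_1>0$, depending only on $\beta$, such that every iteration of Algorithm CG that does not stop satisfies $\int_{t^+}^t\hat\varepsilon\ge c_1$.*

**Proof.** Suppose that $\int_{t^+}^t\hat\varepsilon<c_1$, where $c_1\le c_0/2$. Lemma 4.2 gives $t-t^+\ge c_0/2$. So $\hat\varepsilon\le2c_1/c_0$ at some point of $[t^+,t]$. By (11),

$$\log(1+\hat\varepsilon)\le2c_1/c_0+c_1\quad\text{on }[t^+,t].$$

Again by (11), the quantity $\hat\varepsilon/(1+\hat\varepsilon)$ changes by a factor of at most $e$ over an interval of length one. Put $J=[t^+-1,t]$. If $c_1$ is small enough in terms of $\beta$, we obtain

$$\hat\varepsilon\le1/10\ \text{ on }J,\qquad \int_J\hat\varepsilon\le\beta/300 .$$

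By continuity, the point of $\{0,1\}^n$ nearest to $u$ is constant on $J$. Write it as $\mathbf 1_N$, and let $B$ be the complement of $N$. Then $\hat\varepsilon=\|u_B+\bar u_N\|$ on $J$. Since $\phi(w)\le\beta/400$, Lemma 4.1 and (8) show that $(B,N)$ is the AS bipartition at $w$.

Let $(x',s')=\hat w(t^+-1)$ and $\lambda=e^{t^+-1-t}\le1/e$. Define

$$g=(x'/x)_B+(s'/s)_N,\qquad h=\lambda^{-1}\big((s'/s)_B+(x'/x)_N\big).$$

Using $u+\bar u=\mathbf 1$, we have

$$\log g=\Big(\log\frac{\hat x(t)}x\Big)_B+\Big(\log\frac{\hat s(t)}s\Big)_N-\int_J(u_B+\bar u_N),$$

$$\log h=\Big(\log\frac{\hat s(t)}s\Big)_B+\Big(\log\frac{\hat x(t)}x\Big)_N+\int_J(u_B+\bar u_N).$$

By Lemma 4.1, both vectors have norm at most $\beta/150$. Hence $\|g-\mathbf 1\|$ and $\|h-\mathbf 1\|$ are at most $\beta/128$.

Let $\bar z$ correspond to the direction $(x'-x,s'-s)/(1-\lambda)$. By (6),

$$r(\bar z)=\frac{\lambda v(h-\mathbf 1)}{1-\lambda},\qquad \bar z-r(\bar z)=\frac{v(g-\mathbf 1)}{1-\lambda}.$$

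Since $v_i/(1-\lambda)\le2$, we get $\|r(\bar z)\|\le\lambda\beta/64$ and $\|\bar z\|\le\beta/32=\gamma/4$. Lemma 2.2 now gives $\|r(z^{cg})\|\le\gamma\lambda$.

By Lemma 4.3, the new gap $e^{t^+}$ is at most $2\lambda e^t=(2/e)\,e^{t^+}$. This is a contradiction. ■

### 4.4 Lower bound: proof of Theorem 2.2

In this subsection constants may depend on $n$ and $\beta$, and $o(1)$ refers to $\theta\to0$.

Let $1/\theta$ be a large integer, and put $\omega=\theta^n$. The dual problem is to maximize $-y_2$ with the slacks

$$s_1=y_2,\qquad s_2=y_2-y_1-3\omega,\qquad s_3=\omega+y_1,\qquad s_4=\omega-y_1,\qquad s_5=1-y_2,$$

$$s_{5+i}=y_2+\theta^i\qquad(1\le i\le n-5).$$

Its optimal value is $-2\omega$. The primal constraints are

$$x_2-x_3+x_4=0,\qquad x_1+x_2+\sum_ix_{5+i}=1+x_5 .$$

Thus $A$ and $b$ do not depend on $\theta$, the matrix $A$ is totally unimodular, and A.1–A.3 hold.

If $(c-A^Ty)_I=0$ has no solution, then $c^Tg\ne0$ for some $g\in\ker A\cap\{0,\pm1\}^n$ supported in $I$. Since $c\in\omega\mathbb Z^n$, this gives $s_{\min}\ge\omega/\sqrt n$. The set $I=\{3,4\}$ gives $s_{\min}\le\sqrt2\,\omega$. So $\zeta$ is of exact order $\theta^{-n}$.

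Start at $\hat w(\log\theta)$, and consider an iterate with $\theta^{n-4}\le\mu\le\theta$. Note that $\omega/\mu=o(1)$. We have $y_2\le n\mu+2\omega$, so $x_5=O(\mu)$ and $x_1,x_2\le1+o(1)$. It follows that

- $y_2$ is of exact order $\mu$, and $x_1$ is bounded away from zero;
- $s_2=(1+o(1))y_2$;
- $s_3,s_4\le2\omega$, and so $x_3,x_4\ge\mu/(3\omega)$.

*The AS direction.* Let $d=x/s$ and $M=A\operatorname{diag}(d)A^T$. The AS direction satisfies $M\Delta y=b=(0,-1)^T$, where

$$M_{11}=d_2+d_3+d_4,\qquad M_{12}=-d_2,\qquad M_{22}=d_1+d_2+d_5+\sum_id_{5+i}.$$

Here $d_2=O(1/\mu)$ and $d_2/M_{11}=o(1)$. The second primal equation gives $x_1\le y_2M_{22}\le1+o(1)$. Therefore $a:=-\Delta y_2/y_2$ satisfies

$$1-o(1)\le a=O(1),\qquad \Delta y_1=d_2\Delta y_2/M_{11}.$$

Put $\kappa_j=-\Delta s_j/s_j$. An index $j$ lies in $B$ exactly when $\kappa_j\ge1/2$. We have

$$\kappa_1=a,\qquad \kappa_2=(1+o(1))a,\qquad \kappa_5=O(\mu),\qquad |\kappa_j|\le d_2|\Delta y_2|/x_j=o(1)\quad(j=3,4).$$

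So $1,2\in B$ and $3,4,5\in N$. The two smallest weights are $\delta_3$ and $\delta_4$. Hence the first block lies in $N$, and the three-layer direction is not used.

*The FT step.* Let $\tilde y$ be the dual point after a full FT step. It minimizes a weighted sum of the squared slacks in $B$. Only $s_2$ among these involves $y_1$, so $\tilde y_1=\tilde y_2-3\omega$. Moreover, $\tilde y_2$ is a weighted mean of $0$ and some of the numbers $-\theta^i$, so $\tilde y_2\le0$. In particular $\tilde y$ is infeasible, and the algorithm does not stop in step 1.

A feasible step of length $\alpha$ must satisfy

$$(1-\alpha)y_1+\alpha(\tilde y_2-3\omega)\ge-\omega.$$

Since $y_1<\omega$, this forces $\alpha\le1/2$ and $\alpha\tilde y_2\ge-2\omega$. The new value of $y_2$ is thus at least $y_2/2-2\omega$. The new gap is at least $(y_2/2-4\omega)/n$, which is $\Omega(\mu)$.

*The AS step.* Fix $i$, and let $\rho=y_2/(y_2+\theta^i)$. Then $\kappa_1=a$ and $\kappa_{5+i}=a\rho$. Let $\kappa$ be the larger of their distances from $\{0,1\}$. If $\kappa<1/2$, then $|a-1|\le\kappa$, and so $\min\{\rho,1-\rho\}\le2\kappa$. This last inequality is trivial if $\kappa\ge1/2$. Since $|p^a_jq^a_j|=v_j^2|\kappa_j(1-\kappa_j)|$, we obtain

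$$\|p^aq^a\|\ge\tfrac38\kappa=\Omega\big(\min\{\mu/\theta^i,\ \theta^i/\mu\}\big).$$

By the identity in Proposition 2.2(a), the AS step length satisfies $\alpha^2\|p^aq^a\|\le3\beta(1-\alpha)$. Hence $1-\alpha=\Omega(\min\{\mu/\theta^i,\theta^i/\mu\})$.

*Counting.* Put $h=\log(\theta^i/\mu)$. Whichever step is chosen, the algorithm does not stop, and

$$h^+\le h+|h|+C_1$$

for a constant $C_1>0$. The first iterate with $h\ge0$ therefore has $h\le C_1$. After that, $h+C_1$ at most doubles in each iteration. So at least $\log_2\log(1/\theta)-O(1)$ iterates have $\theta^{i+1}<\mu\le\theta^i$. Summing over $i=1,\dots,n-5$ proves the theorem. ■

On this family Theorem 2.1 gives $O(n\log\log\zeta)$ iterations, with a constant depending only on $\beta$, once $\zeta$ is large enough. The two bounds therefore match. Algorithm CG solves the same instances in a number of iterations that does not depend on $\zeta$.

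## 5 Conclusion

We improved the iteration bound of the Kitahara-Tsuchiya algorithm for problems with a bounded dual feasible region. Its dependence on $\zeta_{(A,c)}$ is doubly logarithmic in the worst case, so it has no bound in terms of $A$ alone. A truncated conjugate gradient iterate lying between its two predictor directions removes this dependence for all strictly feasible problems.

We have not shown that the factor $\sqrt{nk(n+k^2)}$ is optimal, or that the coefficient $n+k^2$ is optimal for large $k$. The behavior of Algorithm CG in floating point arithmetic also remains to be studied.

## A The proof of Lemma 2.2

The argument follows Nemirovskii [13], in the form for interpolated iterates given by Hucker and Reiß [6].

Write $r_0=r(0)$ and $H=KK^T$. We use the following standard properties of CG [5]. For each iterate, including the last, $r(z_j)=R_j(H)r_0$, where $R_j$ is a polynomial of degree $j$ with $R_j(0)=1$. The vector $r(z_j)$ is orthogonal to $Hf(H)r_0$ whenever $\deg f<j$. The roots of $R_j$ are positive and simple, and they strictly interlace those of $R_{j+1}$.

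If $z^{cg}$ is the end point of the path, it minimizes $\|r(z)\|$ and there is nothing to prove. Otherwise $z=z^{cg}$ has norm $\gamma$, and

$$z=(1-a)z_j+az_{j+1}$$

for some $j$ and some $a\in(0,1]$. Put $r=r(z)$ and $\bar r=r(\bar z)$, so that $r_0=\bar r-K\bar z$.

We have $r=R(H)r_0$ with $R=(1-a)R_j+aR_{j+1}$. By interlacing, the signs of $R$ at $0$, at the roots of $R_j$, and at $+\infty$ alternate. So $R$ has $j+1$ positive roots $\theta_1<\dots<\theta_{j+1}$. Put

$$\pi_R=\sum_i1/\theta_i,\qquad S(\lambda)=R(\lambda)/(1-\lambda/\theta_1).$$

*The residual.* The polynomial $S$ has degree $j$ and $S(0)=1$. Orthogonality gives $r(z_i)^TS(H)r_0=\|r(z_i)\|^2$ for $i=j,j+1$. By convexity of the squared norm,

$$\|r\|^2\le r_0^T(RS)(H)\,r_0.$$

On $[0,\theta_1]$ we have $0\le S\le1$ and $0\le R(\lambda)\le e^{-\pi_R\lambda}$. Beyond $\theta_1$ we have $RS\le0$. Hence $RS\le e^{-\pi_R\lambda}$ on $[0,\infty)$. Since $\lambda e^{-\pi_R\lambda}\le1/\pi_R$,

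$$\|r\|\le\|e^{-\pi_RH/2}r_0\|\le\|\bar r\|+\|\bar z\|/\sqrt{\pi_R}. \tag{16}$$

*The iterate.* The vector $z$ lies in $\operatorname{Im}K^T$. Let a subscript $\sigma$ denote the components along a pair of singular vectors of $K$ with singular value $\sigma>0$. Then

$$z_\sigma=(1-R(\sigma^2))\,(\bar z_\sigma-\bar r_\sigma/\sigma)=\bar z_\sigma+(r_\sigma-\bar r_\sigma)/\sigma .$$

If $\sigma^2\le1/\pi_R$, then $\sigma^2\le\theta_1$ and $0\le1-R(\sigma^2)\le\pi_R\sigma^2\le1$, and we use the first expression. Otherwise we use the second. In both cases

$$|z_\sigma|\le|\bar z_\sigma|+\sqrt{\pi_R}\,(|\bar r_\sigma|+|r_\sigma|).$$

Therefore

$$\|z\|\le\|\bar z\|+\sqrt{\pi_R}\,(\|\bar r\|+\|r\|). \tag{17}$$

Suppose that $\|r\|>2\|\bar r\|$. Then (16) gives $\sqrt{\pi_R}\,\|r\|<2\|\bar z\|$, and (17) gives $\|z\|<4\|\bar z\|\le\gamma$. This contradicts $\|z\|=\gamma$. ■
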